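# Most Activation Regions of a ReLU Network Contain a Global Minimum, on Every Dataset

Claude

*Autonomous unpublished manuscript*

## Abstract

We count the activation regions of a ReLU network on an arbitrary set of $n$ distinct inputs, with no assumption of randomness, separation or general position. For two-layer networks in any fixed input dimension, we show that at width $O(n\log n)$ most non-empty regions contain a zero-loss global minimum for every choice of labels. Their closures contain no bad local minima, differentiable or not. This order is optimal, and the conclusion was previously known for one-dimensional inputs. Width $O(n^2)$ suffices uniformly over all dimensions. The proofs rest on a new anticoncentration inequality for arbitrary real hyperplane arrangements. The results extend to convolutional layers and to the non-empty regions of deep networks.

## 1 Introduction

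ReLU networks can have bad local minima at any width (Yun et al., 2019; He et al., 2020), so overparameterization can at best make them rare. A finite dataset divides the parameter space into activation regions. For a two-layer network with fixed output weights, training within one region is a convex problem (Safran & Shamir, 2016; Pilanci & Ergen, 2020; Matena & Raffel, 2022). Karhadkar et al. (2023) proposed to assess the loss landscape by counting the regions in which this problem is well behaved.

Their most complete result concerns one-dimensional inputs. At width of order $n\log n$, most non-empty regions contain global minima and no bad local minima, provided only that the inputs are distinct. In dimension $d_0>1$ their results are weaker in three ways: the data must be generic, the existence of global minima in a region is not established, and the count includes empty regions unless $d_0\ge n$. They leave the intermediate dimensions open. Their univariate proof lists all realizable activation patterns, and no comparable list is available in higher dimension.

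Genericity is a substantial restriction here. Quantized pixels, categorical features, grids and image patches satisfy many exact linear relations. Perturbing these relations away changes the set being counted. For example, a neuron has $2\cdot3^t$ activation patterns on the points $0,e_1,2e_1,\dots,e_t,2e_t\in\mathbb R^t$, and at least $4^t$ on a generic perturbation of them (Cover, 1965). A statement about most regions of the perturbed data therefore says nothing about the original data.

In this article we show that the univariate conclusions hold for every dataset.

### 1.1 Contributions

Call a region *universal* if every label vector is interpolated by some parameter in it. Such a region has global minima and no bad local minima (Lemma 1).

- Theorem 2 shows that a uniformly random activation pattern of a neuron lies outside any given linear hyperplane with probability at least $1/(300n)$, for every dataset in every dimension. In fixed dimension the probability is $\Omega(k/n)$ if the normal vector has $k$ nonzero entries. Both orders are optimal.

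- Theorem 8 is our main result. Suppose that the signs of the output weights are balanced. For fixed $d_0$, width $O(n\log(n/\epsilon))$ makes all but a fraction $\epsilon$ of the non-empty regions universal. For arbitrary $d_0$, width $O(n^2+n\log(1/\epsilon))$ suffices. Corollary 9 covers nonsmooth local minima, arbitrary convex losses and shared weights.

- Theorem 10 treats deep networks, again counting only non-empty regions and assuming only distinct inputs.

- Proposition 11 shows that the order $n\log n$ is necessary in every fixed dimension. It also shows that width $\Omega(n)$ can be necessary when $d_0\approx n/2$ and no four inputs are collinear. Thus no condition of the form $d_0d_1\ge n\,\mathrm{polylog}(n)$ suffices for all datasets.

### 1.2 Relation to prior works

The closest results are Theorems 5, 10, 12, 13 and 14 of Karhadkar et al. (2023). We use their counting framework, their notion of anticoncentration, and their idea of increasing the rank one neuron at a time. In their Theorem 17, anticoncentration under Gaussian weights is an assumption on the data. We prove that anticoncentration under the counting measure always holds.

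Other works weight the regions by Gaussian volume. Soudry & Hoffer (2017) and Montanari & Zhong (2022) consider random inputs. Kim & Pilanci (2024) bound the number of Gaussian patterns needed for a full rank Jacobian in terms of a condition number of the data. Becchetti et al. (2026) give a dimension-free width bound for random features to have full rank, by comparing patterns across the walls of the regions. Bounds by volume must deteriorate as data points approach one another, whereas ours involve no metric quantity. Venturi et al. (2019) and Nguyen (2019) construct non-increasing paths to global minima at width of order $n$. Those paths may be flat and may leave the initial region, so they do not exclude bad local minima.

Our tools from discrete geometry are the theorems of Szemerédi & Trotter (1983) and Beck (1983), and the radial points of Pach & Sharir (2001). We credit other borrowed arguments where they appear.

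## 2 Preliminaries

Throughout, $X=(x^{(1)},\dots,x^{(n)})$ consists of distinct points of $\mathbb R^{d_0}$. The two-layer network of width $d_1$ is
$$F(W,b,v,x)=v^T\sigma(Wx+b),\qquad \sigma(t)=\max\{0,t\},$$
and $F(W,b,v,X)\in\mathbb R^n$ is its vector of outputs on the data. The *activation region* of $A\in\{0,1\}^{d_1\times n}$ is the open convex cone
$$\mathcal S_X^A=\{(W,b):(2A_{ij}-1)(\langle w^{(i)},x^{(j)}\rangle+b_i)>0\text{ for all }i,j\},$$
where $w^{(i)}$ is the $i$-th row of $W$. Let $\mathcal T_X\subseteq\{0,1\}^n$ be the set of patterns with a non-empty region for a single neuron. Then $\mathcal S^A_X$ is non-empty exactly when all rows of $A$ lie in $\mathcal T_X$. A uniformly random non-empty region therefore has independent rows, each uniform on $\mathcal T_X$.

Fix $v$ with nonzero entries. A region is *universal* if $F(\cdot,\cdot,v,X)$ maps it onto $\mathbb R^n$. By homogeneity, this property depends on $v$ only through its signs.

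**Lemma 1.** *Let $\mathcal S_X^A$ be universal.*

1. *The Jacobian of $F$ has rank $n$ on the region. For every $y\in\mathbb R^n$, the solutions of $F=y$ in the region form a non-empty open subset of an affine space of codimension $n$.*
2. *Let $\mathcal L(\theta)=\ell(F(\theta,v,X))$, where $\ell:\mathbb R^n\to\mathbb R$ is convex. If $\theta$ lies in the closure of the region and $\mathcal L(\theta)>\inf\ell$, then there is $\theta'\in\mathcal S_X^A$ such that $\mathcal L<\mathcal L(\theta)$ on the segment $(\theta,\theta']$.*

*Proof.* On the closure of the region, $F$ agrees with a linear map, which is surjective. This gives the first claim. For the second, choose $\theta'$ in the region with $\mathcal L(\theta')<\mathcal L(\theta)$ and use convexity along the segment. ∎

We also need some language for hyperplane arrangements. A *configuration* $E$ is a finite set of nonzero, pairwise non-parallel vectors in a real vector space. We call its elements *points* and call two-dimensional subspaces *lines*. The *rank* of $E$ is the dimension of its span. A *chamber* is a vector $s\in\{\pm1\}^E$ of the form $s_x=\operatorname{sign}w(x)$ for a linear functional $w$. We write $r(E)$ for the number of chambers, with $r(\emptyset)=1$.

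For a subspace $G$, the configuration $E/G$ consists of the nonzero images of $E$ modulo $G$, with one representative kept from each parallel class. We abbreviate $E/\operatorname{span}(x)$ to $E/x$. For $u\in\mathbb R^E$, let
$$N(E,u)=\#\Big\{\text{chambers }s:\ \sum_{x\in E}u_xs_x\neq0\Big\}.$$

## 3 Shallow ReLU networks: anticoncentration of activation patterns

We first show that the patterns of a single neuron cannot concentrate on a hyperplane.

**Theorem 2.** *For every $d_0$ there is $\kappa=\kappa(d_0)\in(0,1)$ with the following property. Let $X$ consist of $n$ distinct points of $\mathbb R^{d_0}$, let $a$ be uniform on $\mathcal T_X$, and let $u\in\mathbb R^n$ have $k\ge1$ nonzero entries. Then*
$$\mathbb P(u^Ta\neq0)\ \ge\ \max\Big\{\frac1{300\,n},\ \frac{\kappa k}{n}\Big\}.$$

To see that the orders are optimal, take collinear data and a vector $u$ with sum zero supported on $k$ consecutive points. The probability is then at most $(k-1)/n$. Theorem 2 follows from a statement about arrangements.

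**Theorem 3.** *Let $E$ be a configuration of $n$ points with rank at most $d$, and let $u\in\mathbb R^E$ have $k\ge1$ nonzero entries. Then*
$$\text{(a)}\quad N(E,u)\ge\frac{r(E)}{300\,n},\qquad\qquad\text{(b)}\quad N(E,u)\ge\kappa_d\,\frac kn\,r(E),$$
*where $\kappa_d>0$ depends only on $d$.*

A natural approach is to pair up patterns that differ at a single point in the support of $u$, since $u^Ta$ cannot vanish on both. On degenerate data such pairs can be exponentially rare. In the example from the introduction, each sign at the origin allows three patterns on each pair $e_i,2e_i$, and only two of these are compatible with both signs. The origin can therefore be flipped alone in only a fraction $(2/3)^t$ of the patterns.

We instead remove the points outside the support $B$ of $u$ by deletion and restriction. The obstacle is that restriction can merge points of $B$, whose coefficients may then cancel. For $p\notin B$, call $x\in B$ *solitary for $p$* if the line through $p$ and $x$ contains no other point of $B$. The coefficient of a solitary point survives restriction at $p$. Following Pach & Sharir (2001), call $p$ *radial* if it has no solitary points.

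The induction stops only when every remaining point outside $B$ is radial, or nearly so. The next two propositions show that this forces $B$ to have many chambers of its own.

**Proposition 4.** *Let $E$ have $n$ points, and let $u\ne0$ have support $B$. If every point of $E\setminus B$ is radial, then $r(E)\le300\,n\,N(E,u)$.*

**Proposition 5.** *For every $d$ there are $\eta,c>0$ with the following property. Let $E$ have $n$ points and rank at most $d$, and let $B\subsetneq E$ have $k\ge1$ points. If every point of $E\setminus B$ has at most $\eta k$ solitary points, then $r(B)\ge c\,(k/n)\,r(E)$.*

For Proposition 4, a convex hull argument shows that $j$ independent radial points force exponentially many points of $B$. This growth cancels the dependence on the dimension. Proposition 5 uses incidence geometry. The proofs are in Appendix A.

## 4 Shallow ReLU networks: counting activation regions with global minima

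With $\kappa$ as in Theorem 2, put
$$\beta(m)=\min\Big\{2n\,e^{-\kappa m/(2n)},\ \ 2^n e^{-m/(1200n)}\Big\}.$$
Define a *random feature* $z\in\mathbb R^n$ as follows. Draw $a$ uniformly from $\mathcal T_X$, draw $(w,b)$ from a fixed probability density on the region of $a$, and set $z_j=\sigma(\langle w,x^{(j)}\rangle+b)$. Theorem 2 controls how quickly such features span $\mathbb R^n$.

**Lemma 6.** *Let $z_1,\dots,z_m$ be independent random features, and let $I$ be an independent, uniformly random subset of $\{1,\dots,m\}$. The vectors $(z_i)_{i\in I}$ fail to span $\mathbb R^n$ with probability at most $\beta(m)/2$.*

A neuron stays in its region only when it is rescaled by a positive factor, so we need the features to span with positive coefficients. The following consequence of Winder's formula provides this. It is a version of Wendel's theorem (1962) that does not require general position.

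**Lemma 7.** *Fix $z_1,\dots,z_m\in\mathbb R^n$. Let $\xi$ be uniform on $\{\pm1\}^m$, and let $I$ be a uniformly random subset of $\{1,\dots,m\}$. Then*
$$\mathbb P\Big(\Big\{\sum_i\lambda_i\xi_iz_i:\ \text{all }\lambda_i>0\Big\}\ne\mathbb R^n\Big)\ \le\ 2\,\mathbb P\big(\operatorname{span}(z_i)_{i\in I}\ne\mathbb R^n\big).$$

Combining the two lemmas gives the main result. The proofs are in Appendix B.

**Theorem 8 (Fraction of universal regions).** *Let $X$ consist of any $n$ distinct points of $\mathbb R^{d_0}$. Suppose that $v$ has nonzero entries, at least $m$ of each sign. Then at most a fraction $\beta(m)$ of the non-empty activation regions are not universal. In particular, this fraction is at most $\epsilon\in(0,1)$ if*
$$m\ \ge\ \min\Big\{\frac2\kappa\,n\log\frac{2n}\epsilon,\ \ 1200\,n\Big(n+\log\frac1\epsilon\Big)\Big\}.$$

### 4.1 Nonsmooth minima and shared weights

The exceptional regions in Theorem 8 depend on neither the labels nor the loss. A local minimum in $(W,b,v)$ is also a local minimum in $(W,b)$, so Lemma 1 gives the following.

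**Corollary 9.** *In the setting of Theorem 8, all but a fraction $\beta(m)$ of the non-empty regions have the following properties, simultaneously for all convex functions $\ell$ of the output vector. If $\ell$ attains its infimum, the region contains a global minimum. Every local minimum with $(W,b)$ in the closure of the region, and with output weights of the prescribed signs, is a global minimum.*

Since $\ell$ is arbitrary, the corollary allows repeated inputs with conflicting labels. It also applies to a convolutional layer followed by fixed linear pooling,
$$x\mapsto\sum_iv_i\sum_t\pi_t\,\sigma(\langle w^{(i)},\mathrm{patch}_t(x)\rangle+b_i).$$
Take $X$ to be the set of distinct patches in the training set. The pooled outputs are linear in $F(W,b,v,X)$, so any convex loss of them is covered. For a fixed filter size and $n$ distinct patches, $O(n\log(n/\epsilon))$ channels suffice, whatever linear relations hold among the patches.

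## 5 Extension to deep networks

Let $L\ge3$. Define $f_0(x)=x$ and $f_l=\sigma(W_lf_{l-1}+b_l)\in\mathbb R^{d_l}$ for $1\le l\le L-1$. The output is $F=v^Tf_{L-1}$, where $v$ is fixed and has nonzero entries. An activation pattern is a tuple $(A_1,\dots,A_{L-1})$ of binary matrices. Its region consists of the parameters whose preactivations on $X$ have the corresponding strict signs.

Theorem 14 of Karhadkar et al. (2023) counts all such tuples, including those with empty regions. When the hidden layers are wide, we can count the non-empty regions.

**Theorem 10.** *Let $X$ consist of $n$ distinct points, and let $v$ have at least $m$ entries of each sign. All but a fraction*
$$\beta(d_1)+\sum_{l=2}^{L-1}2^{\,n-d_l}+2n\,2^{-m}$$
*of the non-empty activation regions are mapped onto $\mathbb R^n$ by $F$ and have a Jacobian of rank $n$ at every point. For the squared error loss and any labels, each such region contains a zero-loss global minimum, and all critical points in it are global minima.*

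Thus the first layer needs only the width from Theorem 8. With balanced output signs, the later layers need width $n+O(\log(nL/\epsilon))$. The proof is in Appendix C.

## 6 Lower bounds on the width

Call a non-empty region of a two-layer network *deficient* if there is a vector $u\neq0$ such that $u^TF(W,b,v,X)=0$ on the region for every $v$. A deficient region is not universal. Every parameter in it is also a local minimum of the squared error, with positive loss, for the labels $y=F(W,b,v,X)+u$.

**Proposition 11.**

1. *Let $n\ge6$ and $d_0\le n/2$. There is a dataset of $n$ points affinely spanning $\mathbb R^{d_0}$ for which at least a fraction $(1-4/n)^{d_1}$ of the non-empty regions are deficient. If $d_1\le\frac18n\log n$, the deficient fraction tends to $1$ as $n\to\infty$.*
2. *For $n=2t+3$, there is a dataset of $n$ points affinely spanning $\mathbb R^{t+1}$, with no four collinear, for which at least a fraction $(1-\frac6{t+9})^{d_1}$ of the non-empty regions are deficient.*

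The proof is in Appendix D. Together with Theorem 8, the first part shows that the worst-case width threshold is $\Theta(n\log n)$ in every fixed dimension. It also determines the rate of decay uniformly over dimensions. For balanced signs and $d_1\ge Cn^2$, with $C$ a large absolute constant, the worst-case fraction of non-universal regions is $\exp(-\Theta(d_1/n))$.

## 7 Conclusion

When activation regions are counted, a favorable loss landscape requires no assumption on the data. In every fixed dimension, width $\Theta(n\log n)$ is necessary in the worst case and always sufficient for most non-empty regions to interpolate all labels. Quadratic width is sufficient in all dimensions.

One quantitative question remains open. Our constant $\kappa(d_0)$ comes from Beck's theorem and deteriorates with the dimension. When $d_0$ grows with $n$, we therefore locate the worst-case threshold only between orders $n\log n$ and $n^2$. A version of Theorem 3(b) with an absolute constant would close this gap.

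## References

- L. Becchetti, M. Russo, R. Skorupinski. Dimension-free rank lifting from random hyperplane arrangements. arXiv:2609.39855, 2026.
- J. Beck. On the lattice property of the plane and some problems of Dirac, Motzkin and Erdős in combinatorial geometry. *Combinatorica* 3, 1983.
- A. Björner. The homology and shellability of matroids and geometric lattices. In *Matroid Applications*, Cambridge University Press, 1992.
- K. Clarkson, P. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* 4, 1989.
- T. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electronic Computers* 14, 1965.
- K. Fukuda, A. Tamura, T. Tokuyama. A theorem on the average number of subfaces in arrangements and oriented matroids. *Geom. Dedicata* 47, 1993.
- F. He, B. Wang, D. Tao. Piecewise linear activations substantially shape the loss surfaces of neural networks. *ICLR*, 2020.
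- K. Karhadkar, M. Murray, H. Tseran, G. Montúfar. Mildly overparameterized ReLU networks have a favorable loss landscape. arXiv:2305.19510, 2023.
- S. Kim, M. Pilanci. Convex relaxations of ReLU neural networks approximate global optima in polynomial time. *ICML*, 2024.
- M. Matena, C. Raffel. A combinatorial perspective on the optimization of shallow ReLU networks. *NeurIPS*, 2022.
- A. Montanari, Y. Zhong. The interpolation phase transition in neural networks: memorization and generalization under lazy training. *Ann. Statist.* 50, 2022.
- Q. Nguyen. On connected sublevel sets in deep learning. *ICML*, 2019.
- J. Pach, M. Sharir. Radial points in the plane. *European J. Combin.* 22, 2001.
- M. Pilanci, T. Ergen. Neural networks are convex regularizers. *ICML*, 2020.
- A. Rényi. On projections of probability distributions. *Acta Math. Acad. Sci. Hungar.* 3, 1952.
- I. Safran, O. Shamir. On the quality of the initial basin in overspecified neural networks. *ICML*, 2016.
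- D. Soudry, E. Hoffer. Exponentially vanishing sub-optimal local minima in multilayer neural networks. arXiv:1702.05777, 2017.
- E. Szemerédi, W. Trotter. Extremal problems in discrete geometry. *Combinatorica* 3, 1983.
- L. Venturi, A. Bandeira, J. Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. *JMLR* 20, 2019.
- J. Wendel. A problem in geometric probability. *Math. Scand.* 11, 1962.
- R. Winder. Partitions of $N$-space by hyperplanes. *SIAM J. Appl. Math.* 14, 1966.
- C. Yun, S. Sra, A. Jadbabaie. Small nonlinearities in activation functions create bad local minima in neural networks. *ICLR*, 2019.
- T. Zaslavsky. Facing up to arrangements. *Mem. Amer. Math. Soc.* 154, 1975.

## A Details on anticoncentration of activation patterns

### A.1 Counting chambers

Fix a linear order on $E$. A subset $S\subseteq E$ is an *NBC set* (it has no broken circuit) if
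$$e\notin\operatorname{span}\{x\in S:x>e\}\qquad\text{for every }e\in E.$$
NBC sets are linearly independent, and their subsets are NBC. An NBC set of $E$ is also NBC in any subset of $E$ that contains it. Adding or removing the first point of $E$ preserves the property, so exactly half of the NBC sets omit that point. The spans of those sets do not contain it.

We use three classical facts (Zaslavsky, 1975; Björner, 1992).

- **(F1)** For $x\in E$, the chambers of $E/x$ correspond bijectively to the pairs of chambers of $E$ that differ only at $x$. Hence $r(E)=r(E\setminus x)+r(E/x)$.
- **(F2)** For every order, the number of NBC sets is $r(E)$. This also holds for lists of nonzero vectors with parallel members.
- **(F3)** If a subspace of dimension $i$ is spanned by points of $E$ and contains $t$ of them, then at least $t-i+1$ NBC sets span it.

For (F3), the count is the absolute Möbius invariant $\mu$ of the configuration in that subspace. It is always at least $1$, and deleting a point that lies in the span of the others lowers it by at least $1$, by deletion and contraction.

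The next lemma is a weak form of the bound on the average number of facets of a chamber (Fukuda et al., 1993).

**Lemma 12.** *If $E$ has rank $d\ge1$, then $\sum_{x\in E}r(E/x)\le(d-\frac12)\,r(E)$.*

*Proof.* At most $r(E\setminus x)$ NBC sets omit $x$, so at least $r(E/x)$ contain it. The sum is therefore at most the total size of all NBC sets. Pair each NBC set omitting the first point with the set obtained by adding that point. Each pair has total size at most $2d-1$. ∎

**Lemma 13.** *Let $E$ have rank at most $d$, and let $u\neq0$ have support $B$.*

1. *For every $x\in B$, $N(E,u)\ge r(E/x)$.*
2. *$N(E,u)\ge r(B)/(2d)$.*
3. *For every $p\in E\setminus B$ there is $u^p\in\mathbb R^{E/p}$ such that*
$$N(E,u)=N(E\setminus p,u)+N(E/p,u^p).$$
*The number of nonzero entries of $u^p$ is at least the number of solitary points of $p$.*

*Proof.* The form $\sum_xu_xs_x$ cannot vanish on two chambers that differ at exactly one point of $B$ and nowhere else. With (F1), this proves the first claim.

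For the second, every chamber of $B$ extends to a chamber of $E$. We may therefore assume that $E=B$ and that the rank is exactly $d$. Let $Z$ be the number of chambers on which the form vanishes. Each chamber has at least $d$ facets, and each facet borders at most one of these $Z$ chambers. Thus $dZ\le\sum_xr(B/x)\le(d-\frac12)r(B)$, which gives $r(B)-Z\ge r(B)/(2d)$.

For the third, the chambers of $E\setminus p$ that are split in two by $p$ correspond to the chambers of $E/p$. On these chambers, points that are parallel modulo $p$ have signs that agree up to a fixed factor $\pm1$. The form thus becomes a linear form $u^p$, whose coefficient on a parallel class is a signed sum of the $u_x$ in that class. Since $u_p=0$, the identity follows. A solitary point $x$ is the only point of $B$ in its class, so that class has coefficient $\pm u_x\ne0$. ∎

### A.2 Arbitrary dimension

The next lemma adapts a convex hull argument from discrete tomography, going back to Rényi (1952).

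**Lemma 14.** *Suppose that every point of $K=E\setminus B$ is radial. Let $G$ be a subspace and let $x\in B\setminus G$. Rescale the points of $B$ in $(G+\mathbb Rx)\setminus G$ so that they lie in the affine space $x+G$, and call the resulting set $P$. Then $\operatorname{conv}P$ has at least $r(K\cap G)$ vertices.*

*Proof.* Let $y\in P$ and $p\in K\cap G$. The line through $p$ and $y$ contains another point of $B$. Hence we can fix a number $t(y,p)\ne0$ with $y+t(y,p)\,p\in P$.

For each chamber of $K\cap G$, choose a functional $w$ that realizes it and has a unique maximizer $y$ on $P$. Then $y$ is a vertex, and $t(y,p)\,w(p)<0$ for all $p\in K\cap G$. The vertex $y$ therefore determines the chamber. ∎

*Proof of Proposition 4.* Write $K=E\setminus B$, $k=|B|$ and $N=N(E,u)$. Radial points lie in the span of $B$, so $E$ and $B$ have the same rank $d$. We work in their common span. Deleting the points of $B$ one at a time, (F1) and Lemma 13(1) give
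$$r(E)\le r(K)+\sum_{x\in B}r(E/x)\le r(K)+kN.\tag{1}$$
Every proper subspace misses a point of $B$, so Lemma 14 gives
$$r(K\cap G)\le k\qquad\text{for every proper subspace }G.\tag{2}$$
If $K$ has rank less than $d$, then $r(E)\le k+kN\le2nN$, and we are done.

Suppose that $K$ has rank $d$. Then $d\ge2$. Applying (2) to the span of $d-1$ independent points of $K$ gives
$$2^{d-1}\le k\le n.\tag{3}$$
Let $f_j$ be the number of NBC sets of $K$ of size $j$. We claim that
$$f_j\le k\,2^{3-j}\,r(B/x)\qquad\text{for all }x\in B\text{ and }0\le j\le d-2.\tag{4}$$

Map each such NBC set $S$ to the proper subspace $G=\operatorname{span}(S\cup\{x\})$. By (F2) and (2), each $G$ has at most $k$ preimages. To prove (4), it suffices to show that at least $2^{j-3}$ NBC sets of $B/x$ span $G/\mathbb Rx$.

Choose $S'\subseteq S$ such that $S'\cup\{x\}$ is a basis of $G$, and put $i=|S'|\ge j-1$. If $i=0$, the empty NBC set suffices. Let $i\ge1$. Each point of $S'$ is radial, so it is parallel modulo $x$ to a point of $B$. Thus $G/\mathbb Rx$ is spanned by points of $B/x$.

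Apply Lemma 14 to $\operatorname{span}S'$ and $x$. The resulting polytope has at least $2^i$ vertices, and a line through $x$ contains at most two of them. Hence $B/x$ has at least $2^{i-1}$ points in $G/\mathbb Rx$. By (F3), the number of NBC sets spanning this space is at least
$$2^{i-1}-i+1\ge2^{i-2}\ge2^{j-3}.$$
This proves (4).

Average (4) over $x\in B$. Lemmas 12 and 13(2) give
$$f_j\le2^{3-j}\sum_{x\in B}r(B/x)\le2^{3-j}d\,r(B)\le2^{4-j}d^2N\qquad(j\le d-2).$$
Subsets of NBC sets are NBC, so $f_{d-1}\le nf_{d-2}$. The half of the NBC sets of $K$ that omit its first point have size at most $d-1$. Therefore
$$r(K)\le2\sum_{j=0}^{d-1}f_j\le\big(64d^2+128\,d^2\,2^{-d}n\big)N\le256\,d^2\,2^{-d}\,nN\le288\,nN,$$
where we used (3) and $d^22^{-d}\le9/8$. Substituting into (1) finishes the proof. ∎

*Proof of Theorem 3(a).* We induct on $n$. If every point outside the support is radial, including the case where there is no such point, apply Proposition 4. Otherwise, choose a point $p$ outside the support that has a solitary point. Then $u^p\neq0$, and both $E\setminus p$ and $E/p$ have fewer than $n$ points. Lemma 13(3), the induction hypothesis and (F1) give
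$$N(E,u)\ge\frac{r(E\setminus p)+r(E/p)}{300\,n}=\frac{r(E)}{300\,n}.\qquad∎$$

### A.3 Fixed dimension

We use two incidence theorems.

- **Szemerédi & Trotter (1983).** There are $O(M^{2/3}l^{2/3}+M+l)$ incidences between $M$ points and $l$ lines in the real plane. Consequently, for $t\ge2$, there are $O(k^2/t^3+k/t)$ lines containing at least $t$ of $k$ given points.
- **Beck (1983, Theorem 5.4), in linear form.** For each $g\ge3$ there is $\alpha_g>0$ with the following property. For any configuration of $t$ points in $\mathbb R^g$, either some linear hyperplane contains at least $\alpha_gt$ of the points, or the points span at least $\alpha_gt^{g-1}$ distinct linear hyperplanes.

Pach & Sharir (2001) showed that a non-collinear planar set of $k$ points has $O(k)$ radial points. We need a robust form of their bound, and include a proof for completeness.

**Lemma 15.** *Let $B\subseteq E$ have $k$ points, at most $2k/3$ of which lie on any line. If every point of $E\setminus B$ has at most $k/10$ solitary points, then $|E\setminus B|\le Ck$ for an absolute constant $C$.*

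*Proof.* A generic projection preserves distinctness, collinearity and non-collinearity, so we may work in the real plane. Let $\delta\in(0,1)$ be a small absolute constant. Among the lines containing at least two points of $B$, call those with more than $\delta k$ points of $B$ *long* and the others *short*. Counting pairs shows that there are at most $2/\delta^2$ long lines. Thus only $O_\delta(1)$ points lie on two long lines.

Let $M$ be the number of remaining points of $E\setminus B$. For each of them, the short lines through it contain at least $k-k/10-2k/3\ge k/5$ points of $B$.

For each power of two $t\in[2,\delta k]$, consider the lines with at least $t$ and fewer than $2t$ points of $B$. Their number is $l_t=O(k^2/t^3+k/t)$. Counting their incidences with the $M$ points gives
$$\frac{Mk}5\le C'\sum_t t\,\big(M^{2/3}l_t^{2/3}+M+l_t\big)\le C''\big(M^{2/3}k^{4/3}+\delta Mk+k^2\big),$$
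where $C'$ and $C''$ do not depend on $\delta$. Choosing $\delta\le1/(10C'')$ gives $M=O(k)$. ∎

*Proof of Proposition 5.* Assume $\eta\le1/10$. The constants $\alpha,C>0$ below depend only on $d$, and $\eta$ is chosen after them.

**Step 1: a subspace in which $B$ spans many hyperplanes.** We find a subspace $G$ of dimension $g$, with $2\le g\le d$, such that the family $\mathcal H$ of hyperplanes of $G$ spanned by points of $B$ satisfies
$$|\mathcal H|\ge\alpha k^{g-1},\qquad|E\setminus G|\le Ck,\qquad(k/n)^{g-1}\ge\alpha k/n.\tag{5}$$

Suppose first that some line $G$ contains more than $2k/3$ points of $B$. A point of $E\setminus B$ outside $G$ would be joined to them by distinct lines, and fewer than $k/3$ of these lines could contain a second point of $B$. It would then have more than $k/3$ solitary points. Hence $E\setminus B\subseteq G$, and (5) holds with $g=2$.

Otherwise Lemma 15 gives $n=O(k)$, so the last two conditions in (5) hold for any $G$. Start with $G=\operatorname{span}B$. While $\dim G\ge3$ and the first alternative of Beck's theorem holds for $B\cap G$, replace $G$ by the hyperplane it provides. Each step retains a constant fraction of the points. We stop either at the second alternative or at a line, and both cases give the first condition.

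We will also use the following observation:
$$\text{each nonzero vector lies in at most }k^{g-2}\text{ members of }\mathcal H.\tag{6}$$
Indeed, such a member is spanned by that vector and $g-2$ points of $B$.

**Step 2: NBC sets transverse to $G$.** Order $E$ with a point $x_0\in B\cap G$ first. Let $\mathcal N$ be the family of NBC sets $S$ of $E$ with $\operatorname{span}S\cap G=\{0\}$.

Half of all NBC sets omit $x_0$. Their spans do not contain $x_0$, so they meet $G$ in dimension at most $g-1$. From each such set we can therefore delete at most $g-1$ points and obtain a member of $\mathcal N$. Each member arises from at most $n^{g-1}$ sets, so
$$|\mathcal N|\ge\frac{r(E)}{2n^{g-1}}.\tag{7}$$

**Step 3: many hyperplanes are compatible with a given NBC set.** For $H\in\mathcal H$, let $E_H$ be the set of points of $E\setminus G$ that are parallel modulo $H$ to a point of $B$. For $S\in\mathcal N$, define
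$$T(S,H)=\{e\in E\setminus G:\ e\in\operatorname{span}S+H,\ e\notin\operatorname{span}S\}.$$
Fix $S\in\mathcal N$. We claim that, if $\eta\le\alpha/(4d)$, at least half of the $H\in\mathcal H$ satisfy
$$S\subseteq E_H\qquad\text{and}\qquad|T(S,H)|\le4C/\alpha.\tag{8}$$

The points of $S\cap B$ always lie in $E_H$. A point $p\in S\setminus B$ lies in $E_H$ whenever $H$ contains a point of $B$ that is not solitary for $p$. Every $H$ contains a point of $B$, and at most $d\eta k$ points are solitary for some member of $S\setminus B$. By (6), the first condition fails for at most $d\eta k^{g-1}\le|\mathcal H|/4$ hyperplanes.

If $e\in T(S,H)$, then its $G$-component in $\operatorname{span}S\oplus G$ is nonzero and lies in $H$. This component does not depend on $H$. By (5) and (6),
$$\sum_{H\in\mathcal H}|T(S,H)|\le|E\setminus G|\,k^{g-2}\le(C/\alpha)\,|\mathcal H|.$$
So the second condition also fails for at most a quarter of the hyperplanes. This proves the claim.

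**Step 4: random sampling.** We use a sampling argument in the style of Clarkson & Shor (1989). Fix $H$, and let $R$ contain each point of $E_H$ independently with probability $1/2$. The images of $R$ modulo $H$ form an ordered list of nonzero vectors, each parallel to a point of $B/H$. By (F2), this list has at most $r(B/H)$ NBC sets.

Suppose that $S\in\mathcal N$ satisfies $S\subseteq R$ and $R\cap T(S,H)=\emptyset$. We show that $S$ is NBC in this list. Otherwise some $e\in R$ lies in $\operatorname{span}\{x\in S:x>e\}+H$. Since $e\notin T(S,H)$, we have $e\in\operatorname{span}S$. As $\operatorname{span}S\cap H=\{0\}$, it follows that $e\in\operatorname{span}\{x\in S:x>e\}$. This contradicts the fact that $S$ is NBC in $E$.

If $(S,H)$ satisfies (8), the event just considered has probability at least $2^{-d-4C/\alpha}$. Taking expectations and summing over $H$ gives
$$\sum_{H\in\mathcal H}r(B/H)\ \ge\ 2^{-d-4C/\alpha}\cdot\tfrac12\,|\mathcal H|\,|\mathcal N|.\tag{9}$$

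Every $B/H$ is obtained from $B$ by taking quotients by $g-1$ points in succession. Applying Lemma 12 at each of these steps bounds the left side of (9) by $d^{\,g-1}r(B)$. By (5) and (7), the right side is at least a constant depending on $d$ times $(k/n)\,r(E)$. ∎

*Proof of Theorem 3(b).* We induct on $d$ and then on $n$. For $d=1$ take $\kappa_1=1/2$. For $d\ge2$, take $\eta$ and $c$ from Proposition 5 and set
$$\kappa_d=\min\Big\{\frac1{2d},\ \frac c{2d},\ \eta\kappa_{d-1}\Big\}.$$
Let $B$ be the support of $u$. If $E=B$, apply Lemma 13(2).

Suppose that some $p\in E\setminus B$ has more than $\eta k$ solitary points. The configuration $E/p$ has rank at most $d-1$, so Lemma 13(3) and the induction hypotheses give
$$N(E,u)\ge\kappa_d\frac kn\,r(E\setminus p)+\kappa_{d-1}\frac{\eta k}n\,r(E/p)\ge\kappa_d\frac kn\,r(E).$$
In the remaining case, Lemma 13(2) and Proposition 5 give
$$N(E,u)\ge\frac{r(B)}{2d}\ge\frac c{2d}\,\frac kn\,r(E).\qquad∎$$

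*Proof of Theorem 2.* The vectors $(x^{(j)},1)$ form a configuration of rank at most $d_0+1$. Its chambers are $s=2a-\mathbf1$ for $a\in\mathcal T_X$. If $u^T\mathbf1=0$, then $2u^Ta=u^Ts$, and Theorem 3 applies.

Otherwise $u^Ta+u^T(\mathbf1-a)\neq0$. Since $\mathcal T_X$ is closed under complementation, $u^Ta\neq0$ with probability at least $1/2$. Take $\kappa=\kappa_{d_0+1}\le1/2$. ∎

## B Details on counting activation regions with global minima

*Proof of Lemma 6.* On the region of a pattern $a$, the quantity $u^Tz$ is linear in $(w,b)$, and its derivative in $b$ is $u^Ta$. Since $(w,b)$ has a density, $\mathbb P(u^Tz\ne0)\ge\mathbb P(u^Ta\ne0)$.

Let $q_t$ be the codimension of $\operatorname{span}\{z_i:i\in I,\ i\le t\}$, and condition on the first $t$ steps. Suppose that $q_t\ge1$. The orthogonal complement of this span projects isomorphically onto some set of $q_t$ coordinates. It therefore contains a vector $u$ with at least $q_t$ nonzero entries. If $t+1\in I$ and $u^Tz_{t+1}\neq0$, the codimension drops by one. By Theorem 2, this has conditional probability at least
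$$\max\Big\{\frac1{600\,n},\ \frac{\kappa q_t}{2n}\Big\}.$$

The second bound gives $\mathbb Eq_{t+1}\le(1-\frac\kappa{2n})\,\mathbb Eq_t$. Hence $\mathbb P(q_m>0)\le ne^{-\kappa m/(2n)}$.

To use the first bound, set $Y_t=2^{q_t}\mathbf 1\{q_t>0\}$. Each drop at least halves $Y_t$, so $\mathbb EY_{t+1}\le(1-\frac1{1200n})\,\mathbb EY_t$. Hence
$$\mathbb P(q_m>0)\le\tfrac12\,\mathbb EY_m\le2^{n-1}e^{-m/(1200n)}.\qquad∎$$

*Proof of Lemma 7.* We may assume that $z_1,\dots,z_m$ span $\mathbb R^n$. Let $D=\{\lambda\in\mathbb R^m:\sum_i\lambda_iz_i=0\}$. Suppose that $D$ contains a vector with strict sign pattern $\xi$. Adding a large multiple of it to any representation of $y\in\mathbb R^n$ expresses $y$ as a strictly positive combination of the $\xi_iz_i$. It therefore suffices to count the open orthants met by $D$.

Winder's formula (1966) states that the number of strict sign patterns of $m$ linear functionals is
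$$\sum_{J\subseteq\{1,\dots,m\}}(-1)^{|J|-\rho(J)},$$
where $\rho(J)$ is the rank of the functionals indexed by $J$. If one functional is zero, both the count and the sum vanish.

Apply this to the coordinate functionals on $D$. The vectors of $D$ that vanish on $J$ form a space of dimension $m-|J|-\operatorname{rank}(z_i)_{i\notin J}$. Since $\dim D=m-n$, we get $|J|-\rho(J)=n-\operatorname{rank}(z_i)_{i\notin J}$. The fraction of open orthants met by $D$ is thus
$$\mathbb E\,(-1)^{\,n-\operatorname{rank}(z_i)_{i\in I}}\ \ge\ 1-2\,\mathbb P\big(\operatorname{rank}(z_i)_{i\in I}<n\big).\qquad∎$$

*Proof of Theorem 8.* Draw a uniformly random non-empty region, together with a random feature for each neuron as in Section 4. Form $m$ disjoint pairs of neurons, each with one positive and one negative output weight. Select one neuron from each pair by an independent fair coin.

The selected features $z_1,\dots,z_m$ are independent random features. The signs $\xi_1,\dots,\xi_m$ of their output weights are uniform and independent of them. By Lemmas 6 and 7, with probability at least $1-\beta(m)$ every vector of $\mathbb R^n$ is a strictly positive combination of the $\xi_iz_i$.

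On this event, let $y\in\mathbb R^n$, and let $y_0$ be the total output of the unselected neurons. Write $y-y_0=\sum_i\lambda_i\xi_iz_i$ with all $\lambda_i>0$. Multiply the weights and bias of the $i$-th selected neuron by $\lambda_i$, and divide them by the absolute value of its output weight. The activation pattern is unchanged, and the output becomes $y$. So the region is universal. ∎

## C Details on deep networks

*Proof of Theorem 10.* Every pattern with a non-empty region belongs to
$$\Omega=\mathcal T_X^{\,d_1}\times\prod_{l=2}^{L-1}\{0,1\}^{d_l\times n}.$$
It suffices to show that all but the stated fraction of $\Omega$ have non-empty regions with the required properties. Removing the empty regions from $\Omega$ can then only increase the favorable fraction.

Draw a pattern uniformly from $\Omega$, and consider three conditions.

1. Some first-layer parameter with pattern $A_1$ has $\operatorname{rank}f_1(X)=n$. By Lemma 6, this fails with probability at most $\beta(d_1)$.
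2. Each $A_l$ with $l\ge2$ has rank $n$. A union bound over the nonzero vectors of $\mathbb F_2^n$ shows that the rank modulo $2$ is less than $n$ with probability at most $2^{n-d_l}$. The real rank is at least the rank modulo $2$.
3. Every column of $A_{L-1}$ has an active neuron with positive output weight and one with negative output weight. This fails with probability at most $2n\,2^{-m}$.

Suppose that all three hold. Whenever $f_{l-1}(X)$ has rank $n$, we can choose $W_l$, with $b_l=0$, to produce any preactivation matrix in layer $l$. Start from the parameter in condition 1. For $2\le l\le L-2$, choose preactivations with entries $2(A_l)_{ij}-1$. Then $f_l(X)=A_l$, which again has rank $n$.

In layer $L-1$, condition 3 lets us choose each column of preactivations with the prescribed signs and with any desired output. The region is therefore non-empty and is mapped onto $\mathbb R^n$.

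Throughout the region, the Jacobian with respect to $b_{L-1}$ is $A_{L-1}^T\operatorname{diag}(v)$, which has rank $n$. At a critical point of the squared error, the residual is orthogonal to the range of this matrix, so it is zero. ∎

## D Details on the lower bounds

*Proof of Proposition 11.* Consider three equally spaced collinear data points. Say that a neuron *splits* them if its pattern on them is not constant. If no neuron splits them, the outputs on these points are annihilated by $(1,-2,1)$ throughout the region, which is therefore deficient. Recall that $j$ collinear points have $2j$ patterns, namely those with at most one change along the line. Exactly four of these split a given triple of consecutive points.

**Part 1.** Put $n'=n-d_0+1\ge n/2$, and take the points $e_1,2e_1,\dots,n'e_1$ together with $e_2,\dots,e_{d_0}$. The signs at $e_2,\dots,e_{d_0}$ can be chosen freely. A uniform pattern therefore restricts to a uniform pattern on the line.

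Choose $t=\lfloor n'/3\rfloor$ disjoint triples of consecutive points. Each is split by no neuron with probability
$$q=(1-2/n')^{d_1}\ge(1-4/n)^{d_1}.$$
This proves the first claim.

No pattern splits two of these triples, so two given triples are both unsplit with probability $(1-4/n')^{d_1}\le q^2$. The number of unsplit triples thus has mean $tq$ and variance at most $tq$. By Chebyshev's inequality, it is zero with probability at most $1/(tq)$. For $d_1\le\frac18n\log n$ we have $q\ge n^{-1/2-o(1)}$, so this probability tends to zero.

**Part 2.** In $\mathbb R^{t+1}$ with basis $e_0,\dots,e_t$, take the points $0,e_0,2e_0$ and the pairs
$$(i+2)e_0+e_i,\qquad(i+2)e_0+2e_i\qquad(1\le i\le t).$$
These points affinely span the space, and no four of them are collinear.

Fix the restriction $h$ of a neuron's preactivation to the $e_0$-axis. By openness, we may assume that $h$ is nonzero at the integer points of the axis. As the weight on $e_i$ varies, the $i$-th pair takes both constant patterns and exactly one mixed pattern. The mixed pattern determines, and is determined by, the sign of $h$ at $(i+2)e_0$.

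Consequently there are $2^{t-|J|}\cdot2(3+|J|)$ patterns whose set of mixed pairs is $J$. Of these, $2^{t-|J|}\cdot4$ split the triple $0,e_0,2e_0$. Summing over $J$, a uniform pattern splits this triple with probability
$$\frac{4\cdot3^t}{2\cdot3^t\,(3+t/3)}=\frac6{t+9}.$$
The claim follows because the $d_1$ rows of a uniformly random non-empty region are independent. ∎
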